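\documentclass[10pt,twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\revmax}{\textsc{RevMax}\xspace}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\ap}{\mathfrak{q}}
\newcommand{\price}{\mathfrak{p}}
\newcommand{\cl}{\mathcal{C}}

\title{Show It Again: A Short Hardness Proof for\\
Revenue-Maximizing Dynamic Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who operates a recommender system has to decide which products
each customer sees, and when. Lu, Chen, Li and Lakshmanan formalized the
search for the plan of highest expected revenue as the problem \revmax,
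and proved it NP-hard by way of a restricted timetabling problem. We
give a shorter proof that starts from plain satisfiability. Users are
literals, items are variables and clauses, and the only calculation is a
geometric sum. All prices and capacities equal one, and neither
saturation nor competition is used. Hence \revmax is NP-hard even when
each item is alone in its class, which answers a question of Lu et al.
Two time steps suffice. A separate short reduction, with two classes,
covers adoption probabilities restricted to $0$ and $1$. Finally, a
small example shows that the revenue function is not submodular in
general, contrary to the other theorem of that paper.
\end{abstract}

\section{Introduction}\label{sec:intro}

An online store can display only a few products to a customer at once,
and limited stock bounds the number of customers to whom a product may
be offered. Over several days the store faces a further choice: it can
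repeat an offer, in the hope that the customer accepts this time, or it
can use the space for something else.

Lu et al.~\cite{lu14} model these decisions with prices that vary over
time, competition within classes of similar products, and a saturation
effect that penalizes repetition. Their main complexity result
\cite[Theorem~1]{lu14} is that the resulting optimization problem,
\revmax, is NP-hard, and they note that this holds without saturation.
Their proof does depend on competition, and their concluding section
asks whether the problem is still hard when all classes are singletons.

Repetition offers a shorter route. Suppose there is no saturation and a
user accepts an item with probability $1/2$ per showing. Each further
showing raises the chance of a sale, so the item earns its maximum only
if it occupies her display for the whole horizon. If two users like the
item and it may be offered to only one, the seller has to choose which
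of the two to occupy. This choice encodes a Boolean variable.

The contributions of this paper are as follows.
\begin{itemize}
\item We prove that \revmax is NP-hard by a direct reduction from SAT.
The instances have unit prices and capacities, no saturation, and
singleton classes, and their horizon can be cut to two steps
(\S\ref{sec:hard}).
\item The instances of Lu et al.\ happen to use only the probabilities
$0$ and $1$. Their theorem does not state this, but we recover it as
well, with two classes and two time steps (\S\ref{sec:det}). The main
proof does not depend on this extension.
\item We give a counterexample to the submodularity assertion of
\cite[Theorem~2]{lu14} (\S\ref{sec:submod}). The hardness theorem is
unaffected.
\end{itemize}

\section{Background and Related Work}\label{sec:related}

The only earlier hardness proof for \revmax that we know is that of Lu
et al.~\cite{lu14}. It starts from Restricted Timetable Design, whose
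NP-completeness is itself a gadget reduction from satisfiability, due to
Even et al.~\cite{even76}. Each job becomes a class of three competing
items with time-dependent prices, expensive items block the hours at
which a craftsman is unavailable, and four feasibility conditions are
then verified for the timetable read off from a strategy. Our proof
needs no intermediate problem, classes, price schedule or case analysis.
Its only outside ingredient is the NP-hardness of SAT~\cite{cook71}.

The devices we use have precedents in other allocation problems.
Ebenlendr et al.~\cite{ebenlendr14} and Asahiro et al.~\cite{asahiro11}
prove graph balancing hard by giving each variable a heavy edge that
fills up one of its two literals, leaving the other free to serve
clauses. Our reduction follows this pattern. Caragiannis and
Narang~\cite[Theorem~1]{caragiannis22} reduce exact cover to welfare
maximization in repeated matching. They use ``space-filling'' items that
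pay only when one agent holds them in every round, and a target that
forces each item to make its largest possible contribution. Their model
allows an arbitrary value for each repetition and lets items pass
between agents, so their result does not apply directly to \revmax. What
we add is the observation that unit capacity and adoption probability
$1/2$ already produce a space-filling item.

For the two-step horizon we use the standard splitting of variables
found in Tovey~\cite{tovey84}. The construction in \S\ref{sec:det}
adapts the truth-setting ring from the textbook reduction to
three-dimensional matching~\cite{garey79}. Both arguments are given in
full.

\section{Revenue Maximization}\label{sec:revmax}

\subsection{Problem Setting and Definition}

We recall the model of~\cite{lu14}. There are users $U$, items $I$, and
time steps $[T]=\{1,\dots,T\}$. The items are partitioned into classes,
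and $\cl(i)$ is the class of $i$. Item $i$ has a price $\price(i,t)$ at
time $t$, a capacity $q_i$, and a saturation factor $\beta_i\in[0,1]$,
where $\beta_i=1$ means no saturation. Each triple $(u,i,t)$ has a
\emph{primitive adoption probability} $\ap(u,i,t)\in[0,1]$. All input
numbers are rational. A \emph{strategy} is a set
$S\subseteq U\times I\times[T]$; it \emph{shows} $i$ to $u$ at time $t$
if $(u,i,t)\in S$.

\begin{definition}[Dynamic Adoption Probability]
For $z=(u,i,t)\in S$, let $P$ be the set of triples
$(u,j,\tau)\in S\setminus\{z\}$ with $j\in\cl(i)$ and $\tau\le t$. Let
$M$ be the sum of $1/(t-\tau)$ over those with $\tau<t$. With the
convention $0^0=1$, put
\begin{equation}\label{eqn:dap}
\ap_S(z)=\ap(z)\,\beta_i^{M}\prod_{z'\in P}\bigl(1-\ap(z')\bigr).
\end{equation}
\end{definition}

\begin{definition}[Revenue Function]
A strategy $S$ has expected revenue
\[
\Rev(S)=\sum_{(u,i,t)\in S}\price(i,t)\,\ap_S(u,i,t).
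\]
An item \emph{earns} the sum of the terms in which it appears.
\end{definition}

Given a display limit $k$, a strategy is \emph{valid} if each user is
shown at most $k$ items per time step, and each item $i$ is shown to at
most $q_i$ different users over the whole horizon.

\begin{problem}[\revmax]
Given the data above, compute a valid strategy $S$ that maximizes
$\Rev(S)$.
\end{problem}

\subsection{Hardness of Revenue Maximization}\label{sec:hard}

For $T=k=1$, no two triples of a valid strategy interact in
\eqref{eqn:dap}. The problem is then weighted bipartite matching with
capacities and can be solved in polynomial time~\cite{gabow83,lu14}.

For the general case we reduce from SAT, the NP-complete problem of
deciding whether a formula in conjunctive normal form has a satisfying
assignment~\cite{cook71}.

\begin{theorem}\label{thm:nph}
\revmax is NP-hard. This holds even if each item is alone in its class,
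and the display limit and all prices, capacities and saturation factors
equal $1$.
\end{theorem}

\begin{proof}
Let $\varphi$ be a formula with $n$ variables and $m\ge1$ clauses.
Choose $T\ge1$ so that no literal lies in more than $T$ clauses; $T=m$
will do. The users are the $2n$ literals. There is an item $i_x$ for
each variable $x$ and an item $i_c$ for each clause $c$. At every time
$t$, set
\begin{align*}
\ap(\ell,i_x,t)&=1/2 &&\text{if }\ell\in\{x,\neg x\},\\
\ap(\ell,i_c,t)&=1   &&\text{if }\ell\in c,
\end{align*}
and let all other probabilities be $0$. The remaining parameters are as
in the statement.

A valid strategy shows an item to at most one user. If she sees it $r$
times and her probability for it is $a$, then by \eqref{eqn:dap} it
earns $\sum_{s=0}^{r-1}a(1-a)^s=1-(1-a)^r$. Therefore:
\begin{itemize}
\item[(a)] $i_x$ earns at most $1-2^{-T}$, with equality if and only if
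one of the users $x,\neg x$ sees it at all $T$ steps;
\item[(b)] $i_c$ earns at most $1$, with equality if and only if some
literal of $c$ sees it.
\end{itemize}

\textsc{Claim}: Some valid strategy has revenue at least
$n(1-2^{-T})+m$ if and only if $\varphi$ is satisfiable.

\smallskip
($\Longleftarrow$): Fix a satisfying assignment. Show each $i_x$ at all
steps to whichever of $x,\neg x$ is false. Show each $i_c$ once to one
true literal of $c$. A true literal receives at most $T$ items, so they
can be placed at distinct steps. This strategy is valid and attains
every bound in (a) and (b).

\smallskip
($\Longrightarrow$): The target is the sum of the bounds in (a) and (b),
so all of them are attained. For each $x$, exactly one of $x,\neg x$
then sees $i_x$ at every step. Make that literal false and the other
true. Since $k=1$, a false literal sees no clause item. By (b), each
clause $c$ contains a literal that sees $i_c$, and this literal must be
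true.

\smallskip
The instance and the target are computable in polynomial time, as is the
revenue of a given strategy. An optimal strategy therefore decides
whether $\varphi$ is satisfiable.
\end{proof}

The same proof works for the shortest horizon that permits a repetition.

\begin{corollary}\label{cor:two}
Theorem~\ref{thm:nph} holds with the further restriction $T=2$.
\end{corollary}

\begin{proof}
For each variable $x$ with $d\ge2$ occurrences, replace the occurrences
by new variables $x_1,\dots,x_d$, keeping their signs. Add the clauses
$\neg x_j\vee x_{j+1}$, with indices modulo $d$. These hold exactly when
all copies agree, so satisfiability is unchanged. Each literal now lies
in at most one old and one new clause, and we may take $T=2$ above.
\end{proof}

\section{Extension to Deterministic Adoption}\label{sec:det}

The instances of Lu et al.\ have $T=3$, $k=1$, unit capacities, and
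probabilities in $\{0,1\}$. This special case also has a direct
reduction from SAT, and again two steps are enough.

\begin{proposition}\label{prop:det}
Fix a rational $\beta\in[0,1]$. \revmax is NP-hard with $T=2$, $k=1$,
unit prices and capacities, two classes, all $\beta_i=\beta$, and all
primitive adoption probabilities in $\{0,1\}$.
\end{proposition}

\begin{proof}
Let $\varphi$ have $m$ clauses and $N$ occurrences of literals. The
users are the occurrences. Say that $u$ \emph{wants} $i$ at time $t$ if
$\ap(u,i,t)=1$; all probabilities not specified below are $0$.

The first class consists of $N$ \emph{link} items. A variable with
occurrences $u_1,\dots,u_d$ has links $e_1,\dots,e_d$, and $u_j$ wants
$e_j$ at time $1$ and $e_{j+1}$ at time $2$, with indices modulo $d$.
The second class has an item $i_c$ for each clause $c$. The negative
occurrences in $c$ want $i_c$ at time $1$, and the positive ones want it
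at time $2$.

\smallskip
\textsc{Claim}: Some valid strategy has revenue at least $N+m$ if and
only if $\varphi$ is satisfiable.

\smallskip
($\Longleftarrow$): Fix a satisfying assignment. Show each occurrence of
a true variable the link it wants at time $1$, and each occurrence of a
false variable the link it wants at time $2$. In each clause, choose an
occurrence of a true literal. That user is free when she wants the
clause item, so show it to her then. Each item is shown once and no user
sees a class twice. Thus the strategy is valid and each item earns $1$.

\smallskip
($\Longrightarrow$): Call $z\in S$ a \emph{sale} if $\ap_S(z)>0$. A sale
has $\ap(z)=1$, so by \eqref{eqn:dap} each user has at most one sale per
class. By unit capacity, each item is then sold at most once. A sale
yields at most $1$, so all $N+m$ items are sold, and each of the $N$
users buys exactly one link. If $u_j$ buys $e_{j+1}$ at time $2$, then
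$u_{j+1}$ cannot buy it at time $1$, and so she too buys her link at
time $2$. Hence all occurrences of a variable buy their links at the
same time. Make the variable true if that time is $1$, and false
otherwise. Since $k=1$, each clause item is bought at the time its buyer
has left free: at time $2$ by a positive occurrence of a true variable,
or at time $1$ by a negative occurrence of a false one. Either way the
clause is satisfied.

\smallskip
The construction and the evaluation of $\Rev$ take polynomial time, so
the proposition follows.
\end{proof}

\section{Failure of Submodularity}\label{sec:submod}

A set function $f$ is \emph{submodular} if
$f(S\cup\{z\})-f(S)\ge f(S'\cup\{z\})-f(S')$ whenever $S\subseteq S'$
and $z\notin S'$. Theorem~2 of~\cite{lu14} asserts that $\Rev$ is
non-monotone and submodular. The first assertion is correct. The second
fails, even among valid strategies.

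\begin{example}[Increasing Marginal Revenue]
Take one user $u$ and one item $i$, with $T=3$ and $k=q_i=\beta_i=1$.
Let every primitive probability be $1/2$, and let the prices at times
$1,2,3$ be $4,4,16$. Writing $z_t=(u,i,t)$, we have
\begin{align*}
\Rev(\{z_3\})&=8,\\
\Rev(\{z_1,z_3\})=\Rev(\{z_2,z_3\})&=2+4=6,\\
\Rev(\{z_1,z_2,z_3\})&=2+1+2=5.
\end{align*}
Adding $z_1$ changes the revenue of $\{z_3\}$ by $-2$ and that of the
larger set $\{z_2,z_3\}$ by $-1$, which violates submodularity.
\end{example}

The argument in~\cite{lu14} assumes that a triple which precedes more
recommendations causes at least as large a loss. In the example, $z_1$
destroys half of the later revenue, and the larger set has less revenue
to lose.

Lu et al.\ also consider a relaxation in which each probability is
discounted by the chance that other users exhaust the stock. With one
user there is no discount, so the example applies there too. Their
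derivation of a $1/(4+\epsilon)$ approximation from submodularity thus
does not go through in general. We make no claim about whether that
ratio can be reached by other means.

\section{Conclusions and Future Work}

The NP-hardness of \revmax follows directly from SAT, because an item
that gains from every repetition can be made to occupy one of two users.
Hardness persists with singleton classes, unit prices, no saturation,
and two time steps. In view of \S\ref{sec:submod}, a natural next step
is to determine which approximation ratios are attainable for \revmax
and its relaxation without assuming that the revenue is submodular.

\begin{thebibliography}{9}

\bibitem{asahiro11}
Y.~Asahiro, J.~Jansson, E.~Miyano, H.~Ono, and K.~Zenmyo.
\newblock Approximation algorithms for the graph orientation minimizing
the maximum weighted outdegree.
\newblock {\em J. Comb. Optim.}, 22(1):78--96, 2011.

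\bibitem{caragiannis22}
I.~Caragiannis and S.~Narang.
\newblock Repeatedly matching items to agents fairly and efficiently.
\newblock arXiv:2207.01589, 2022.

\bibitem{cook71}
S.~A. Cook.
\newblock The complexity of theorem-proving procedures.
\newblock In {\em STOC}, pages 151--158, 1971.

\bibitem{ebenlendr14}
T.~Ebenlendr, M.~Kr\v{c}\'al, and J.~Sgall.
\newblock Graph balancing: A special case of scheduling unrelated
parallel machines.
\newblock {\em Algorithmica}, 68(1):62--80, 2014.
\newblock Preliminary version in SODA 2008.

\bibitem{even76}
S.~Even, A.~Itai, and A.~Shamir.
\newblock On the complexity of timetable and multicommodity flow
problems.
\newblock {\em SIAM J. Comput.}, 5(4):691--703, 1976.

\bibitem{gabow83}
H.~N. Gabow.
\newblock An efficient reduction technique for degree-constrained
subgraph and bidirected network flow problems.
\newblock In {\em STOC}, pages 448--456, 1983.

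\bibitem{garey79}
M.~R. Garey and D.~S. Johnson.
\newblock {\em Computers and Intractability: A Guide to the Theory of
NP-Completeness}.
\newblock W. H. Freeman, 1979.

\bibitem{lu14}
W.~Lu, S.~Chen, K.~Li, and L.~V.~S. Lakshmanan.
\newblock Show me the money: Dynamic recommendations for revenue
maximization.
\newblock {\em PVLDB}, 7(14):1785--1796, 2014.
\newblock Theorem numbers refer to the full report, arXiv:1409.0080.

\bibitem{tovey84}
C.~A. Tovey.
\newblock A simplified NP-complete satisfiability problem.
\newblock {\em Discrete Appl. Math.}, 8(1):85--89, 1984.

\end{thebibliography}

\end{document}
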